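# How Many Integer Variables Does Separation Need in Two-Stage Robust Network Flow?

Claude

*Autonomous unpublished manuscript*

Exact algorithms for the two-stage robust minimum cost flow problem repeatedly compute the worst-case cost of a feasible first-stage decision by solving a mixed integer linear program (MILP). We ask how many integer variables this program needs when the uncertainty polytope enters only through its own constraints. We first give a reformulation in which the uncertain parameters appear only on the right-hand side of one auxiliary flow problem. It allows arbitrary nonnegative real costs, and it uses $n-2$ binary variables on an uncapacitated transportation network with $n$ nodes and at most $2n-2$ on any uncapacitated network. We then determine the minimum for every connected network, up to a lower-order term. Let $\nu$ be the normalized volume of the convex hull of the origin and the columns of the flow constraint matrix. For worst-case costs, $\log_2\nu$ integer variables are necessary in formulations of any size. For all nonnegative costs, $\log_2\nu+\log_2(\log_2\nu+3)+7$ binary variables suffice in polynomial size. If all arcs are capacitated and the costs are generic, the minimum is exactly $\lceil\log_2\tau\rceil$, where $\tau$ is the number of spanning trees. Under the strong exponential time hypothesis, no polynomial-time reformulation with binary variables improves the counts $n$ and $2n$ by a constant factor, even if it is tailored to the uncertainty set.

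*Key words:* robust optimization, two-stage adaptive models, network flows, mixed integer formulations, root polytopes

## 1. Introduction

Consider a distributor that stocks ten warehouses today and ships to a thousand customers once their orders arrive. To evaluate a stocking plan against a polytope of possible orders, it must find the orders for which the cheapest shipping plan is most expensive. This is the *separation problem* of two-stage robust network flow. It is NP-hard on general networks (Atamtürk and Zhang 2007). Constraint generation (CG) and column-and-constraint generation (C&CG) algorithms solve it as an MILP at every iteration.

For the distributor, the MILP based on the KKT conditions has a binary variable for each of the 10,000 arcs. Simchi-Levi et al. (2019) use the network structure to obtain a more compact MILP, in which the node potentials are written in binary. Their method requires integer costs, and in their experiments it slows down as the costs are rounded more finely.

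This suggests a question that appears not to have been studied: how many integer variables does the separation problem of a given network need? For the distributor, we show that 90 binary variables suffice in a formulation of linear size, whatever the nonnegative costs and the polytope. For generic costs, the minimum among formulations that work for every polytope is 72.

**Literature Review.** For general polytopes, Zeng and Zhao (2013) and Ayoub and Poss (2016) linearize the complementary slackness conditions of the second stage. Garajová and Rada (2023) and Rada et al. (2026) use the same device for transportation and flow problems with interval data. Simchi-Levi et al. (2019) use $\lceil\log_2(K+1)\rceil$ binary variables per node, where $K$ bounds the potentials, and further ones for capacitated arcs. For budget sets and other 0-1 polytopes, one can instead make the uncertain parameters binary (Thiele et al. 2010, Gabrel et al. 2014, Ayoub and Poss 2016). This takes at least a thousand binary variables in the example above.

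*Formulations with few integer variables:* A union of $V$ polytopes can be modeled with $\lceil\log_2V\rceil$ binary variables (see Vielma and Nemhauser 2011). The general construction has size proportional to $V$, which is exponential in our setting. Lubin et al. (2022) prove lower bounds through a midpoint argument, which we use in §4.1. Cevallos et al. (2018) bound the number of integer variables in compact formulations of combinatorial polytopes. Buchheim and Duer (2026) show that general bilevel linear programs are W[P]-hard in the number of rows of a standard-form follower. A count that depends only on the number of rows should therefore require structure.

*Dual bases of network problems:* The number of dual feasible bases, and its relation to volume, is classical (Balinski and Russakoff 1984, Postnikov 2009, De Loera et al. 2010). So is the labeling of these bases by degree vectors. The labels are the signatures of Balinski (1985) for transportation problems, and they correspond to the break divisors of An et al. (2014) for capacitated networks. We claim neither the counts nor the labels as new.

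**Main Contribution.** The separation problem is difficult to formulate because it multiplies dual variables by uncertain parameters. We remove this product. The adversary chooses an integer *reference* right-hand side, and we measure how much cost is saved when the scenario is subtracted from a multiple of it. The saving never exceeds the cost of the scenario, and it equals that cost for a suitable reference (Proposition 2). Binary variables are needed only to name the reference.

Using signatures as references gives explicit MILPs whose size does not depend on the costs (Theorem 1). Sampling references from a polytope gives, for every network, a polynomial-size MILP that meets the worst-case lower bound up to a lower-order term (Theorem 2). For fully capacitated networks and for complete networks we obtain the exact minimum (Theorem 3). Theorem 4 gives a conditional lower bound for reformulations that depend on the uncertainty set. These results concern the number of integer variables; we report no computational experiments.

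**Notation.** Vectors and matrices are bold, sets are in script, and vector inequalities hold entry by entry. Logarithms have base 2. The *size* of an MILP is its number of variables plus its number of constraints.

## 2. The Model

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network without loops, with $n\ge2$ nodes and $m$ arcs. The arcs in a subset $\mathcal A_c$ have capacities. Node $i$ has $\deg^+(i)$ outgoing arcs and $\deg^-(i)$ incoming arcs, and $\deg(i)$ is their sum. Let $n^+$ and $n^-$ be the numbers of nodes with an outgoing and an incoming arc, respectively.

We call $\mathcal G$ *fully capacitated* if $\mathcal A_c=\mathcal A$ and *uncapacitated* if $\mathcal A_c=\emptyset$. A *transportation network* is an uncapacitated network in which every node has only outgoing arcs (a supply node) or only incoming arcs (a demand node).

**Assumption 1.** *The underlying undirected graph of $\mathcal G$ is connected, and the arc costs $\mathbf f$ are nonnegative real numbers.*

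Fix a root node $r$, and let $\mathbf N$ be the node-arc incidence matrix without the row of $r$. After adding a slack variable of zero cost for each capacity, the second-stage problem reads

$$
\Phi(\mathbf h)=\min\{\mathbf f^T\mathbf y:\mathbf W\mathbf y=\mathbf h,\ \mathbf y\ge\mathbf 0\}=\max\{\mathbf h^T\boldsymbol\pi:\mathbf W^T\boldsymbol\pi\le\mathbf f\},\qquad \mathbf W=\begin{bmatrix}\mathbf N&\mathbf 0\\ \mathbf E&\mathbf I\end{bmatrix}.\tag{1}
$$

Here $\mathbf E$ selects the capacitated arcs, and $\mathbf h=(\mathbf b,\mathbf u)$ lists the net supplies and the capacities. The matrix $\mathbf W$ has $d=n-1+|\mathcal A_c|$ rows and full row rank. Problem (1) is feasible on the cone $\mathcal K=\{\mathbf W\mathbf y:\mathbf y\ge\mathbf 0\}$.

The right-hand side $\mathbf h(\mathbf x,\boldsymbol\zeta)$ is affine in the first-stage decision $\mathbf x$ and in the uncertain parameter $\boldsymbol\zeta$, which ranges over a polytope $\mathcal U$. For fixed $\mathbf x$, the separation problem is

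$$
\max_{\boldsymbol\zeta\in\mathcal U}\ \Phi(\mathbf h(\mathbf x,\boldsymbol\zeta)).\tag{2}
$$

**Assumption 2.** *For a known $M>0$ and all $\boldsymbol\zeta\in\mathcal U$, the vector $\mathbf h(\mathbf x,\boldsymbol\zeta)$ lies in $\mathcal D=\{\mathbf h\in\mathcal K:\|\mathbf h\|_1\le M\}$.*

A valid $M$ is found by bounding each coordinate over $\mathcal U$. Assumption 2 does not require relatively complete recourse. The algorithms of Simchi-Levi et al. (2019) solve (2) only after a separate search over cuts has shown that $\mathbf x$ is feasible, and we leave that step unchanged.

**Definition 1.** A *formulation with $\ell$ integer variables* for $(\mathcal G,\mathbf f,M)$ is a convex set $\mathcal C$ such that

$$
\Phi(\mathbf h)=\max\{\theta:(\mathbf h,\theta,\mathbf w,\mathbf z)\in\mathcal C,\ \mathbf z\in\mathbb Z^\ell\},\qquad\forall\,\mathbf h\in\mathcal D,
$$

where $\mathbf w$ is a vector of continuous variables. It is an *MILP formulation* if $\mathcal C$ is a polyhedron on which $\mathbf 0\le\mathbf z\le\mathbf 1$.

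A formulation solves (2) once we append $\mathbf h=\mathbf h(\mathbf x,\boldsymbol\zeta)$ and $\boldsymbol\zeta\in\mathcal U$. Conversely, suppose a model solves (2) for every polytope in $\mathcal D$ by appending the constraints of that polytope. Taking the polytope to be a single point shows that the model is a formulation. Both the KKT model and the binary expansion model are of this kind.

We recall some standard facts about bases (Ahuja et al. 1993). A basis $B$ of $\mathbf W$ is given by a spanning tree and a set of *saturated* capacitated arcs outside the tree. Its columns are the tree arcs, the saturated arcs, and the slacks of the capacitated arcs that are not saturated. Since $\mathbf W$ is totally unimodular, $|\det\mathbf W_B|=1$ and $\mathbf W_B^{-1}$ has entries in $\{0,\pm1\}$. Write

$$
\boldsymbol\pi_B=\mathbf W_B^{-T}\mathbf f_B,\qquad\mathcal K_B=\{\mathbf h:\mathbf W_B^{-1}\mathbf h\ge\mathbf 0\}.
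$$

Let $\mathcal B(\mathbf f)$ be the set of bases for which $\boldsymbol\pi_B$ is dual feasible. A *cover* is a subset of $\mathcal B(\mathbf f)$ whose cones $\mathcal K_B$ have union $\mathcal K$. By linear programming duality, $\mathcal B(\mathbf f)$ is itself a cover.

We call $\mathbf f$ *generic* if every cycle of the underlying graph has nonzero cost, where backward arcs count negatively. Equivalently, every nonbasic reduced cost of every basis is nonzero. Almost all cost vectors are generic.

Finally, define

$$
\mathcal Q=\{\mathbf W\mathbf y:\mathbf y\ge\mathbf 0,\ \mathbf 1^T\mathbf y\le1\},\qquad\nu=\nu(\mathcal G)=d!\operatorname{vol}(\mathcal Q).
$$

The following proposition collects known properties of regular triangulations in the form that we need.

**Proposition 1.**

*(a) Let $\mathbf f$ be generic, and pick $\mathbf h_B\in\operatorname{int}\mathcal K_B$ for each $B\in\mathcal B(\mathbf f)$. Every convex combination with at least two positive weights satisfies $\Phi(\sum_B\lambda_B\mathbf h_B)<\sum_B\lambda_B\Phi(\mathbf h_B)$.*

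*(b) If $\mathbf f$ is generic, then $|\mathcal B(\mathbf f)|\le\nu$. Every $\mathbf f\ge\mathbf 0$ has a cover with at most $\nu$ bases.*

*(c) There is a generic vector $\mathbf g$ of positive integer arc costs with $|\mathcal B(\mathbf g)|=\nu$. In transportation networks and fully capacitated networks, $|\mathcal B(\mathbf f)|=\nu$ for every generic $\mathbf f$.*

*Proof of Proposition 1.* (a) Let $\boldsymbol\pi$ be dual optimal at the convex combination. The left-hand side equals $\sum_B\lambda_B\mathbf h_B^T\boldsymbol\pi$, which is at most the right-hand side. Equality requires $\boldsymbol\pi$ to be optimal at each $\mathbf h_B$ with $\lambda_B>0$, and complementary slackness then gives $\boldsymbol\pi=\boldsymbol\pi_B$. By genericity, the columns that are tight at $\boldsymbol\pi_B$ are exactly those of $B$. Hence only one such $B$ is possible.

(b) For generic $\mathbf f$, part (a) shows that no point is interior to two cones $\mathcal K_B$ with $B\in\mathcal B(\mathbf f)$. The simplices $\Delta_B=\{\mathbf W_B\mathbf y:\mathbf y\ge\mathbf 0,\ \mathbf 1^T\mathbf y\le1\}$ therefore have disjoint interiors. Each lies in $\mathcal Q$ and has volume $1/d!$, so $|\mathcal B(\mathbf f)|\le\nu$. For arbitrary $\mathbf f$, take a generic $\mathbf f'\ge\mathbf 0$ so close to $\mathbf f$ that negative reduced costs stay negative. Then $\mathcal B(\mathbf f')\subseteq\mathcal B(\mathbf f)$ is the required cover.

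(c) Give the $j$th arc cost $2^{-j}$, and add 1 if it is uncapacitated. The added vector equals $\mathbf 1$ minus the sum of the capacity rows of $\mathbf W$. Its reduced costs are therefore those of the cost vector $\mathbf 1$, and they are integers. The powers of two contribute to each nonbasic reduced cost a nonzero number of absolute value less than 1. So these costs are generic, and each of their dual feasible bases is dual feasible for $\mathbf 1$. Multiply them by $2^m$ to obtain $\mathbf g$.

Let $\mathbf h\in\mathcal Q$, and choose $B\in\mathcal B(\mathbf g)$ with $\mathbf h\in\mathcal K_B$. The basic solution of $B$ minimizes $\mathbf 1^T\mathbf y$ among the feasible flows, so $\mathbf h\in\Delta_B$. Thus the simplices cover $\mathcal Q$, and $|\mathcal B(\mathbf g)|=\nu$. In the two special classes, $\mathbf 1^T$ lies in the row space of $\mathbf W$. Then $\mathbf h$ determines $\mathbf 1^T\mathbf y$, and the same argument applies to every generic $\mathbf f$. □

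**Remark 1.** In a fully capacitated network with generic costs, each spanning tree extends to exactly one dual feasible basis: a nontree arc is saturated if and only if its fundamental cycle has negative cost. Hence $\nu$ equals the number $\tau(\mathcal G)$ of spanning trees. For a complete transportation network, and for a complete uncapacitated directed network,

$$
\nu=\binom{n^++n^--2}{n^+-1}.\tag{3}
$$

See Balinski and Russakoff (1984) for the first case, and Ardila et al. (2011) for the second, where $n^+=n^-=n$.

## 3. MILP Reformulations

In §3.1 we reduce the construction of a formulation to the choice of a set of reference vectors. In §3.2 we make an explicit choice.

### 3.1. Reformulation with a Reference Vector

An *$\ell$-bit generator* has two parts. The first is a system of linear constraints in $\mathbf z\in\{0,1\}^\ell$ and continuous variables $\boldsymbol\beta$, such that $\boldsymbol\beta$ is 0-1 valued in every solution. The second is a list of expressions $a_i=a_i^0+\sum_jc_{ij}\beta_j$ for $i=1,\dots,d$. The vectors $\mathbf a$ that arise from solutions are said to be *generated*. The size of the generator counts its variables, its constraints, and its nonzero $c_{ij}$.

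We say that $\mathbf a$ is a *reference* for the basis $B$ if $\mathbf W_B^{-1}\mathbf a\ge\mathbf 1$. Let $P=\|\mathbf f\|_1$.

**Proposition 2.** *Suppose that an $\ell$-bit generator of size $S$ generates a reference for every basis in some cover. Then for every $\mathbf h\in\mathcal D$,*

$$
\begin{aligned}
\Phi(\mathbf h)=\max\quad&\theta=M\mathbf a^T\boldsymbol\pi-\mathbf f^T\mathbf y\\
\text{s.t.}\quad&\mathbf W^T\boldsymbol\pi\le\mathbf f,\quad-P\mathbf 1\le\boldsymbol\pi\le P\mathbf 1,\\
&\mathbf W\mathbf y=M\mathbf a-\mathbf h,\quad\mathbf y\ge\mathbf 0,\\
&\mathbf a\text{ is generated}.
\end{aligned}\tag{4}
$$

*Every feasible solution satisfies $\theta\le\mathbf h^T\boldsymbol\pi$. Moreover, (4) can be written as an MILP formulation of size $O(m+S)$ with $\ell$ binary variables.*

*Proof of Proposition 2.* In any feasible solution, substituting $M\mathbf a=\mathbf h+\mathbf W\mathbf y$ gives

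$$
\theta=\mathbf h^T\boldsymbol\pi-(\mathbf f-\mathbf W^T\boldsymbol\pi)^T\mathbf y\le\mathbf h^T\boldsymbol\pi\le\Phi(\mathbf h).\tag{5}
$$

For the reverse inequality, choose a basis $B$ in the cover with $\mathbf h\in\mathcal K_B$, and a generated reference $\mathbf a$ for $B$. Since $\mathbf W_B^{-1}$ has entries in $\{0,\pm1\}$, we have $\mathbf W_B^{-1}\mathbf h\le M\mathbf 1$ and $\|\boldsymbol\pi_B\|_\infty\le P$. Set

$$
\boldsymbol\pi=\boldsymbol\pi_B,\qquad\mathbf y_B=M\mathbf W_B^{-1}\mathbf a-\mathbf W_B^{-1}\mathbf h\ge\mathbf 0,
$$

and let the other entries of $\mathbf y$ be zero. This solution is feasible. The flow $\mathbf y$ uses only columns of zero reduced cost, and $B$ is optimal for $\mathbf h$. Hence both inequalities in (5) are equalities.

The only nonlinear terms in (4) are the products $\beta_j\pi_i$ with $c_{ij}\ne0$. Because $\beta_j$ is 0-1 valued, each product equals the variable $w_{ij}$ defined by the McCormick (1976) inequalities $|w_{ij}|\le P\beta_j$ and $|w_{ij}-\pi_i|\le P(1-\beta_j)$. □

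Inequality (5) holds for every $\mathbf a$. A generator may therefore produce superfluous vectors without affecting correctness.

### 3.2. Explicit Formulations

Given a basis $B$, call an arc *marked* if it is saturated, or if it is a tree arc pointing away from the root. The *signature* of $B$ is the vector $\mathbf s$ in which $s_i$ is the number of marked arcs leaving $i$ minus the number entering $i$.

Let $\mathbf a(\mathbf s)$ be the right-hand side with net supply $ns_i+1$ at each node $i\ne r$ and with capacity $n$ on each capacitated arc. The extra unit of supply is the perturbation behind the strongly feasible trees of Cunningham (1976).

**Proposition 3.** *Let $B$ be a basis with signature $\mathbf s$.*

*(a) The vector $\mathbf a(\mathbf s)$ is a reference for $B$. In the corresponding basic solution, each tree arc carries between $1$ and $n-1$ units.*

*(b) For $i\ne r$, we have $-\deg^-(i)\le s_i\le\deg^+(i)-1$.*

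*(c) If $\mathcal G$ is uncapacitated, then $s_i\ge-1$ for $i\ne r$, and $s_r\ge0$.*

*Proof of Proposition 3.* (a) Put $n$ units on every marked arc. Then send one more unit from each node $i\ne r$ to the root along the tree, subtracting it on arcs that are traversed backward. The net outflow at $i$ is now $ns_i+1$.

A tree arc is traversed by $\sigma$ of the extra units, where $1\le\sigma\le n-1$. It carries $\sigma$ if it points toward the root, and $n-\sigma$ otherwise. Thus its flow, and its slack if it has one, are at least 1. Saturated arcs have flow $n$ and slack 0. The remaining arcs have flow 0 and, if capacitated, slack $n$. This is the basic solution of $B$, and every basic variable is at least 1.

(b) The lower bound is immediate. For the upper bound, consider the arc joining $i$ to its parent. Either it leaves $i$ and is unmarked, or it enters $i$ and is marked.

(c) Without saturated arcs, the only marked arc that can enter a node is the one from its parent. □

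Combining Propositions 2 and 3, we can write the separation problem as follows. Here $\mathbf y$ contains the arc variables only, and $q_{ij}=0$ on uncapacitated arcs.

$$
\begin{aligned}
\max\quad&M\sum_{i\ne r}(ns_i+1)p_i-Mn\sum_{(i,j)\in\mathcal A_c}q_{ij}-\mathbf f^T\mathbf y\\
\text{s.t.}\quad&p_i-p_j-q_{ij}\le f_{ij},&&\forall(i,j)\in\mathcal A,\\
&(\mathbf N\mathbf y)_i=M(ns_i+1)-b_i(\mathbf x,\boldsymbol\zeta),&&\forall i\ne r,\\
&y_{ij}\le Mn-u_{ij}(\mathbf x,\boldsymbol\zeta),&&\forall(i,j)\in\mathcal A_c,\\
&p_r=0,\quad\|\mathbf p\|_\infty\le P,\quad\mathbf q\ge\mathbf 0,\quad\mathbf y\ge\mathbf 0,\quad\boldsymbol\zeta\in\mathcal U.
\end{aligned}\tag{6}
$$

It remains to generate $\mathbf s$ with few bits.

**Theorem 1.** *Under Assumption 1, the following MILP formulations exist for every $M>0$.*

*(a) Every network has one of size $O(m)$ with $\sum_{i\ne r}\lceil\log\deg(i)\rceil$ binary variables. In a transportation network rooted at a supply node, the sum can be restricted to the supply nodes.*

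*(b) Every uncapacitated network has one of size $O(m+n^+n^-)$ with $n^++n^--2$ binary variables. This number is at most $2n-2$, and it equals $n-2$ for a transportation network.*

*Proof of Theorem 1.* By Propositions 2 and 3(a), it suffices to generate every signature.

(a) By Proposition 3(b), $s_i+\deg^-(i)$ is an integer between $0$ and $\deg(i)-1$. Write it in binary. This uses $O(m)$ bits in total. At a demand node of a transportation network, parts (b) and (c) of Proposition 3 give $s_i=-1$, so no bits are needed there.

(b) Choose a root that has an outgoing arc. Let $t_i=s_i+1$ if node $i$ has an incoming arc, and let $t_i=s_i$ otherwise. Since $\sum_is_i=0$, we have $\sum_it_i=n^-$. By Proposition 3, $\mathbf t\ge\mathbf 0$, and $t_i=0$ at nodes without outgoing arcs.

We also have $t_r\ge1$. If the root has an incoming arc, this follows from $s_r\ge0$. Otherwise every tree arc at the root leaves it and is marked, so $s_r\ge1$. After subtracting 1 from $t_r$, a signature is therefore specified by $n^+$ nonnegative integers with sum $n^--1$.

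Such lists correspond to the monotone paths from $(0,0)$ to $(n^+-1,n^--1)$ in a grid with $n^+$ rows. The integer for a row is the number of steps taken along that row. Let $\boldsymbol\beta\ge\mathbf 0$ be a unit flow between these two corners. For $k=1,\dots,n^++n^--2$, require that $z_k$ equal the total flow on the row edges leaving the diagonal $\{(i,j):i+j=k-1\}$.

Suppose that the whole unit passes through one point of this diagonal. Since $z_k$ is binary, the whole unit leaves that point on a single edge. By induction on $k$, the flow $\boldsymbol\beta$ is the incidence vector of a path, and every path arises in this way. Each $s_i$ is a constant plus the flow along at most one row, so we have a generator of size $O(n^+n^-)$. □

## 4. The Minimum Number of Integer Variables

We prove a lower bound in §4.1 and nearly match it for every network in §4.2. In §4.3 we close the gap for three classes of networks. In §4.4 we consider reformulations outside Definition 1.

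### 4.1. Lower Bound

The next proposition applies the midpoint argument of Lubin et al. (2022).

**Proposition 4.** *If $\mathbf f$ is generic, every formulation has at least $\log|\mathcal B(\mathbf f)|$ integer variables.*

*Proof of Proposition 4.* For $B\in\mathcal B(\mathbf f)$ with signature $\mathbf s$, let $\mathbf h_B=\lambda\mathbf a(\mathbf s)$, where $\lambda>0$ is small enough that all these points lie in $\mathcal D$. By Proposition 3(a), $\mathbf h_B\in\operatorname{int}\mathcal K_B$. Choose a point $(\mathbf h_B,\Phi(\mathbf h_B),\mathbf w_B,\mathbf z_B)\in\mathcal C$ with $\mathbf z_B\in\mathbb Z^\ell$.

If $|\mathcal B(\mathbf f)|>2^\ell$, then two bases $B\ne B'$ satisfy $\mathbf z_B\equiv\mathbf z_{B'}\pmod2$. The midpoint of their two points lies in $\mathcal C$ and has integral $\mathbf z$. Since $\mathcal D$ is convex, Definition 1 gives

$$
\Phi\big(\tfrac12\mathbf h_B+\tfrac12\mathbf h_{B'}\big)\ge\tfrac12\Phi(\mathbf h_B)+\tfrac12\Phi(\mathbf h_{B'}),
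$$

which contradicts Proposition 1(a). □

All the points $\mathbf h_B$ have the same capacities. Varying the supplies and demands is therefore enough to force the bound.

### 4.2. Upper Bound for Every Network

The generators of Theorem 1 use only degrees and node counts, whereas $\nu$ depends on the whole network. To approach $\log\nu$, we draw references at random from a multiple of $\mathcal Q$ and then reduce the number of random bits. We use three known tools.

*Circuits.* A Boolean circuit with $\ell$ inputs whose output is an integer vector in binary yields an $\ell$-bit generator of proportional size (see Yannakakis 1991). A NOT gate is the equation $\beta=1-\beta'$. An AND gate is the system $\max\{0,\beta'+\beta''-1\}\le\beta\le\min\{\beta',\beta''\}$. Polynomial-time computations have circuits of polynomial size.

*Volume estimation* (Dyer et al. 1991). Suppose a convex body is given by a membership oracle, an inscribed ball, and a circumscribed ball. A randomized algorithm estimates its volume within a factor $1\pm\gamma$ with probability at least $1-\gamma$. Its running time is polynomial in $1/\gamma$ and the input length.

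*Limited independence* (Bellare and Rompel 1994, Lemma 2.3). Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent random variables in $[0,1]$, with mean $\mu$. Then for every $A>0$,

$$
\Pr[\,|X-\mu|\ge A\,]\le8\left(\frac{t\mu+t^2}{A^2}\right)^{t/2}.\tag{7}
$$

**Proposition 5.** *There is a polynomial-time algorithm that takes $\mathcal G$ and a string of fair random bits and outputs $\mathbf a\in\mathbb Z^d$ with the following property. For every basis $B$, the vector $\mathbf a$ is a reference for $B$ with probability at least $1/(3\nu)$.*

*Proof of Proposition 5.* We follow the reduction from sampling to approximate counting of Jerrum et al. (1986). Let $R$ be the smallest power of two with $R\ge6d^3$, and let $\mathcal P=R\mathcal Q\subseteq[-R,R]^d$. Set $H=d\log(2R)$ and $\gamma=1/(15H)$.

Starting from the box $[-R,R]^d$, perform $H$ rounds, cycling through the coordinates. In each round, halve the current box along the current coordinate. Estimate the volume of $\mathcal P$ in each half, using parameter $\gamma$ and fresh random bits. Keep one half with probability proportional to its estimate, up to an additive error of $\gamma2^{-H}$. If both estimates vanish, keep either half. The final box is a unit lattice cube, and the algorithm outputs its lowest corner.

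Each set whose volume we estimate is the projection of an explicit polytope. Linear programming supplies a membership oracle. It also either shows that the volume is zero or finds $d+1$ affinely independent points of the set, and hence an inscribed ball. Thus the algorithm runs in polynomial time.

Fix a unit lattice cube contained in $\mathcal P$, and consider a round in which the current box contains it. Let $\rho$ be the volume of $\mathcal P$ in the half containing the cube, divided by the volume of $\mathcal P$ in the box. Then $\rho\ge(2R)^{-d}=2^{-H}$, so this half is kept with probability at least

$$
(1-2\gamma)\left(\frac{1-\gamma}{1+\gamma}\,\rho-\gamma\rho\right)\ge(1-5\gamma)\rho.
$$

The ratios $\rho$ telescope over the rounds. The cube is therefore reached with probability at least $(1-5\gamma)^H/\operatorname{vol}(\mathcal P)\ge2/(3\operatorname{vol}(\mathcal P))$.

Now fix $B$, and consider the simplex

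$$
\Delta'=\{\mathbf W_B\mathbf y:\mathbf y\ge2d\,\mathbf 1,\ \mathbf 1^T\mathbf y\le R-d^2\}.
$$

Each coordinate of $\mathbf W_B^{-1}\mathbf h$ varies by at most $d$ over a unit cube. Hence every point $\mathbf h$ of a unit cube that meets $\Delta'$ satisfies $\mathbf W_B^{-1}\mathbf h\ge\mathbf 1$ and $\mathbf 1^T\mathbf W_B^{-1}\mathbf h\le R$. Such a cube lies in $\mathcal P$, and its corners are references for $B$. The number of unit lattice cubes that meet $\Delta'$ is at least

$$
\operatorname{vol}(\Delta')=\frac{(R-3d^2)^d}{d!}\ge\frac{R^d}{d!}\left(1-\frac{3d^3}{R}\right)\ge\frac{\operatorname{vol}(\mathcal P)}{2\nu}.
$$

Multiplying this by the probability of reaching each cube gives $1/(3\nu)$. □

**Theorem 2.** *Let $\mathcal G$ be any connected network, and let $M>0$.*

*(a) For some positive integer costs, every formulation has at least $\lceil\log\nu\rceil$ integer variables, regardless of its size. In transportation networks and fully capacitated networks, this holds for all generic costs.*

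*(b) For all nonnegative real costs, there is an MILP formulation of size polynomial in $m$ with at most*

$$
\log\nu+\log(\log\nu+3)+7
$$

*binary variables.*

*Proof of Theorem 2.* Part (a) follows from Propositions 1(c) and 4.

For part (b), fix a cover with at most $\nu$ bases, using Proposition 1(b). Set

$$
t=2\lceil\log\nu\rceil+4,\qquad\ell=\lceil\log(24t\nu)\rceil.
$$

Since $t\le2(\log\nu+3)$, the number $\ell$ satisfies the stated bound. Both $t$ and $\ell$ are $O(m)$, because $\nu=|\mathcal B(\mathbf g)|\le2^{2m}$.

Let $L$ be the larger of $\ell$ and the number of random bits used in Proposition 5. Identify $\{0,1\}^L$ with the field of order $2^L$, and regard $\{0,1\}^\ell$ as a subset of it. Choose a polynomial $\varphi$ of degree less than $t$ over this field, uniformly at random. Its values are uniform and $t$-wise independent. For $\mathbf z\in\{0,1\}^\ell$, let $\mathbf a^{\mathbf z}$ be the output of the algorithm of Proposition 5 on the string $\varphi(\mathbf z)$.

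Fix a basis $B$ of the cover. Let $X$ count the vectors $\mathbf z$ for which $\mathbf a^{\mathbf z}$ is a reference for $B$. Its mean satisfies $\mu\ge2^\ell/(3\nu)\ge8t$. Inequality (7) with $A=\mu$ gives

$$
\Pr[X=0]\le8\left(\tfrac18+\tfrac1{64}\right)^{t/2}\le8\cdot2^{-t}\le\frac1{2\nu^2}.
$$

By a union bound, with probability at least $1/2$ every basis of the cover has a reference among the vectors $\mathbf a^{\mathbf z}$.

Fix such a polynomial $\varphi$. The map $\mathbf z\mapsto\mathbf a^{\mathbf z}$ has a circuit of size polynomial in $m$, which yields an $\ell$-bit generator. Proposition 2 completes the proof. □

Part (b) is an existence result, and the polynomial in its size bound is large. The formulations intended for use are those of Theorem 1.

### 4.3. Exact Values

**Theorem 3.** *Let $\mathcal G$ be a connected fully capacitated network, a complete transportation network, or a complete uncapacitated directed network. For all nonnegative costs, there is an MILP formulation of size polynomial in $m$ with $\lceil\log\nu\rceil$ binary variables. Hence the minimum number of integer variables is, respectively,*

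$$
\lceil\log\tau(\mathcal G)\rceil,\qquad\left\lceil\log\binom{n-2}{n^+-1}\right\rceil,\qquad\left\lceil\log\binom{2n-2}{n-1}\right\rceil.
$$

*The first two values hold for all generic costs, and the third holds for worst-case costs.*

*Proof of Theorem 3.* The lower bounds follow from Theorem 2(a) and Remark 1. For the upper bounds, it suffices to give a polynomial-time map on $\{0,\dots,\nu-1\}$ whose image contains every signature. Treating larger inputs as 0, we then obtain a circuit with $\lceil\log\nu\rceil$ inputs, and Propositions 2 and 3 apply.

For the two complete networks, every signature corresponds to a grid path in the proof of Theorem 1(b). By (3), there are exactly $\nu$ such paths. The $k$th path is found one step at a time, by comparing $k$ with the binomial coefficient that counts the completions.

For a fully capacitated network, the $k$th spanning tree is found by deletion and contraction, with the matrix-tree theorem providing the counts (Colbourn et al. 1989). Extend this tree to its unique basis in $\mathcal B(\mathbf g)$, and output the signature of that basis.

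We check that this produces the signature $\mathbf s$ of an arbitrary basis. Since $\mathbf a(\mathbf s)\in\mathcal K$, some $B'\in\mathcal B(\mathbf g)$ has $\mathbf a(\mathbf s)\in\mathcal K_{B'}$. Let $\mathbf s'$ be the signature of $B'$. Let $\mathbf y$ and $\mathbf y'$ be the basic solutions of $B'$ for $\mathbf a(\mathbf s)$ and $\mathbf a(\mathbf s')$.

The two solutions agree on nontree arcs, because the capacities are the same. They are congruent modulo $n$, because the right-hand sides are congruent and $\mathbf W_{B'}^{-1}$ is integral. On a tree arc $e$, we have $0\le y_e\le n$ by feasibility and $1\le y'_e\le n-1$ by Proposition 3(a), so $y_e=y'_e$. Therefore $\mathbf s=\mathbf s'$. □

### 4.4. Reformulations Tailored to the Uncertainty Set

Definition 1 excludes methods that inspect $\mathcal U$ before building the MILP. A lower bound for such methods must limit their running time, since they could otherwise solve (2) outright. We assume the strong exponential time hypothesis (SETH) of Impagliazzo and Paturi (2001). It implies that, for every $\epsilon>0$, satisfiability of CNF formulas with $v$ variables cannot be decided in time $2^{(1-\epsilon)v}$ times a polynomial in the input length.

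For a network $\mathcal H$, let $\mathcal H^t$ consist of $t$ copies of $\mathcal H$ that share their root. Its constraint matrix is block diagonal, and each of its cycles lies in one copy. Proposition 1(b) and (c) therefore give $\nu(\mathcal H^t)=\nu(\mathcal H)^t$.

**Theorem 4.** *Assume SETH. Fix a connected network $\mathcal H$ with $\nu(\mathcal H)\ge2$, and fix $\epsilon\in(0,1)$. Consider problem (2) on the networks $\mathcal H^t$, with bounded integer costs, with $\mathcal U$ given by linear inequalities, and with all scenarios feasible. No algorithm solves it in time $\nu(\mathcal H^t)^{1-\epsilon}$ times a polynomial in the input length. In particular, no polynomial-time algorithm converts every such instance into a mixed binary linear program with the same optimal value and at most $(1-\epsilon)\log\nu(\mathcal H^t)$ binary variables.*

*Proof of Theorem 4.* Choose a constant $j$ such that $\kappa=\lfloor\log\nu(\mathcal H^j)\rfloor$ satisfies $\kappa\ge(1-\epsilon/2)\log\nu(\mathcal H^j)$. Give $\mathcal H^j$ the costs $\mathbf g$ of Proposition 1(c), and let $\Phi_0$ be its value function.

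Assign a distinct basis in $\mathcal B(\mathbf g)$ to each $\omega\in\{0,1\}^\kappa$, and choose a rational point $\mathbf h_\omega$ in the interior of its cone. Its cost is positive, because the tree arcs carry positive flow. We may therefore scale it so that $\Phi_0(\mathbf h_\omega)=1$. By Proposition 1(a), every probability vector $\boldsymbol\lambda$ satisfies

$$
\Phi_0\Big(\sum_\omega\lambda_\omega\mathbf h_\omega\Big)\le1,\quad\text{with equality if and only if }\boldsymbol\lambda\text{ is a unit vector}.\tag{8}
$$

Given a CNF formula with $v$ variables, divide them into $k=\lceil v/\kappa\rceil$ groups of size $\kappa$, padding the last group. Let $\boldsymbol\zeta$ consist of one probability vector $\boldsymbol\lambda^i$ on $\{0,1\}^\kappa$ for each group $i$. The *weight* of a literal is the total probability of the assignments of its group that satisfy it. Define $\mathcal U$ by requiring the literal weights in each clause to sum to at least 1. If $\mathcal U$ is empty, which linear programming detects, the formula is unsatisfiable.

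Otherwise, view $\mathcal H^{jk}$ as $k$ copies of $\mathcal H^j$, and give copy $i$ the right-hand side $\sum_\omega\lambda^i_\omega\mathbf h_\omega$. All scenarios are feasible, and the costs of the copies add. By (8), the value of (2) equals $k$ exactly when $\mathcal U$ contains a point made of unit vectors, that is, when the formula is satisfiable. Finally,

$$
\nu(\mathcal H^{jk})^{1-\epsilon}\le2^{\kappa k(1-\epsilon)/(1-\epsilon/2)}=O\big(2^{(1-\epsilon/2)v}\big),
$$

so the algorithm in the statement would contradict SETH. The last claim follows by enumerating the binary variables and solving one linear program for each assignment. □

**Corollary 1.** *Assume SETH, and fix $\epsilon>0$. No polynomial-time mixed binary reformulation of (2) uses at most $(1-\epsilon)n$ binary variables on all transportation networks, or at most $(2-\epsilon)n$ on all uncapacitated networks.*

*Proof.* Let $\mathcal H$ be the complete transportation network with $k$ nodes on each side. Then $\mathcal H^t$ is a transportation network with $n-1=(2k-1)t$ and $\log\nu=t\log\binom{2k-2}{k-1}$. The ratio $\log\nu/(n-1)$ tends to 1 as $k$ grows. For the complete uncapacitated directed network on $k$ nodes, the corresponding ratio tends to 2. Apply Theorem 4 with $k$ large and with $\epsilon/4$ in place of $\epsilon$. □

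## 5. Examples and Applications

Table 1 compares the number of binary variables on four complete networks. The KKT column counts one variable per column of $\mathbf W$. The expansion column is the model of Simchi-Levi et al. (2019) with eight-bit dual variables. The last column is the minimum for worst-case costs given by Theorem 3.

**Table 1** Number of Binary Variables in the Separation Problem

| Network | KKT | Expansion | Theorem 1 | Minimum |
|---|---|---|---|---|
| Transportation, $10\times1000$ | 10,000 | 8,080 | 90 | 72 |
| Transportation, $50\times50$ | 2,500 | 800 | 98 | 95 |
| Directed, 100 nodes, uncapacitated | 9,900 | 800 | 198 | 194 |
| Directed, 100 nodes, fully capacitated | 19,800 | 80,000 | 792 | 751 |

*Constraint generation.* Problem (6) can replace the MILP in Step 2b of both algorithms of Simchi-Levi et al. (2019), and the costs then need no rounding. By (5), any feasible solution whose objective exceeds the master's value of $\delta$ yields a violated scenario $\boldsymbol\zeta$ and a violated cut $\mathbf h(\mathbf x,\boldsymbol\zeta)^T\boldsymbol\pi\le\delta$. The solver can therefore still be stopped early.

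To ensure finite convergence, replace $\boldsymbol\pi$ by a basic optimal dual solution for $\boldsymbol\zeta$. Then replace $\boldsymbol\zeta$ by a vertex of $\mathcal U$ that maximizes $\mathbf h(\mathbf x,\boldsymbol\zeta)^T\boldsymbol\pi$. Neither step reduces the violation, and there are finitely many such pairs.

*Bilevel programs.* A feasible flow $\mathbf y'$ for $\mathbf h\in\mathcal D$ is optimal if and only if $\mathbf f^T\mathbf y'\le\theta$ for some feasible solution of (4). Our upper bounds thus also apply to optimistic bilevel programs in which the leader controls a bounded right-hand side of a network follower. For a transportation follower, optimality can be imposed with $n-2$ binary variables.

## 6. Conclusion

For worst-case costs, the number of integer variables needed to formulate the separation problem on a network is $\log\nu$, up to a lower-order term. All our upper bounds come from one reformulation, which subtracts the scenario from a reference right-hand side and never multiplies an uncertain parameter by a dual variable.

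The lower bounds leave room for savings under special costs, such as very small integers, and under special uncertainty sets. In addition, fewer binary variables need not mean faster solution times. Problem (6) contains constants of order $nM$, and its linear relaxation may be weak. One can bound $\theta$ by the relaxation of any other formulation without adding binary variables, but the value of doing so remains to be tested. It is also open whether the term $\log(\log\nu+3)$ in Theorem 2 can be removed for every network.
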